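# Output-Feedback Boundary Control of Reaction–Diffusion PDEs on Unknown Domains in a Box: A Shape-Independent Time-Invariant Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that one finite-dimensional, linear, time-invariant controller stabilizes a Dirichlet-actuated reaction-diffusion equation on every open subset of a given box. The diffusion coefficient is a known constant, the reaction coefficient $\lambda$ is a known bounded function on the box, and the decay rate $c$ is prescribed. The plant is connected to the controller through finitely many profiles fixed on the box. Their restrictions to the physical boundary are the actuator shapes, and the outputs are their Green pairings with the measured trace and flux. The whole physical boundary is actuated and sensed, except where it lies on an uncontrolled wall of the box. Neither the controller nor the prefactor in the decay estimate depends on the domain. The controller can be chosen to cover Neumann and mixed actuation as well, on domains with a uniform cone condition. For constant $\lambda>-c$, we show that no controller of this kind has a uniform decay estimate on all Neumann-actuated Lipschitz domains. In the Dirichlet case such an estimate requires a number of outputs growing at least like $(\lambda+c)^{n/2}$ in dimension $n$. We do not estimate the order of our controller from above.

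## I. Introduction

Boundary feedback for a parabolic equation is normally designed for a known domain. Spectral methods start from its unstable eigenfunctions [3], [4], as do the multidimensional output-feedback designs of [5]–[7]. Reduced-order methods start from a Galerkin model of the plant [8]. When the shape changes appreciably, the controller has to be computed again.

The domain-extension method of Vazquez [1], [2] removes much of this dependence. The physical domain $\Omega$ is placed in a *target domain* $D$, such as a ball or a box, on which a stabilizing design is known. The controller simulates the plant equation on $D\setminus\overline\Omega$ and exchanges trace and flux with the plant. In state feedback, the decay rate and prefactor are then the same for all compatible shapes inside $D$. The controller still depends on the shape, because its state lives on the complement of $\Omega$.

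This raises a question: *can the controller itself be the same for every shape in the target domain?* We ask for a finite-dimensional, linear, time-invariant controller, so identification and switching are excluded. The question is then one of simultaneous stabilization, which can fail already for two scalar plants [12], [13]. Here there is a continuum of plants, and the number, location and multiplicity of their unstable poles all vary with $\Omega$.

We prove that the answer is yes when $D$ is a box and the actuation is of Dirichlet type. The domain may be any open subset of $D$. As in [1], its boundary must be instrumented except on uncontrolled walls shared with $D$. The controller is a bank of identical first-order lags followed by a constant matrix.

*The mechanism.* Consider $u_t=\Delta u+\lambda u$ on $\Omega$, and let $\tilde u$ be the extension of $u$ by zero. Suppose that a field $g$ on $D$ solves

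$$g_t=\Delta g-(c+1)g+(\lambda+c+1)\tilde u, \tag{1}$$

and impose $u=g$ on $\partial\Omega$. Then $w=u-g$ satisfies $w_t=\Delta w-(c+1)w$ with zero boundary values, so it decays on every domain. The shape now enters (1) as an unknown bounded potential $(\lambda+c+1)1_\Omega$. We solve (1) with an operator that is small in an exponentially weighted norm, which makes this potential harmless.

That operator grows at high temporal frequencies and has to be filtered. The filter brings the resolvent of $\Omega$ back into the loop, and this resolvent is controlled in a different weight. The main point of the proof is that the two weights agree at high frequency, up to a factor independent of $\Omega$. The filter is switched off in that range. Table I compares the construction with [1].

**Table I.** Two uses of a target domain.

| | Domain extension [1] | This paper |
|---|---|---|
| State is extended | by a virtual solution | by zero |
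| Controller state | PDEs on $D\setminus\overline\Omega$ and on $D$ | finite-dimensional |
| Exchanged signals | functions on the interface | $N$ inputs, $N$ outputs |
| Independent of $\Omega$ in output feedback | target gains, rate | controller, rate, prefactor |
| Synthesis | closed form for constant $\lambda$ | approximation of a symbol on $D$ |

*Relation to earlier work.* Extension to a larger domain was used for stabilization by Fursikov [9]. Apart from [1], the closest design is that of Belhadjoudja [10], in which one backstepping kernel serves regions lying under different graphs. It needs the full state and an infinite-dimensional input. Insensitizing controls [11] treat uncertain boundaries in open loop, to first order around a known shape. We know of no earlier time-invariant output feedback that stabilizes all shapes in a container.

Several tools are borrowed. The small right inverse is a version of Faddeev's Green function [14], [15], built by transversal expansion as in [16]. The weighted resolvent bound is of Combes–Thomas type [17]. Gevrey smoothing of the sideways heat equation is familiar from motion planning [18]. The outputs are the reciprocity-gap functionals used in crack identification [19].

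*What is assumed and what is not obtained.* Each boundary element is driven and read using the profiles at its own position and along its own normal. No other geometric information enters the loop. The outputs use both trace and flux, the pair of signals also available to the controller of [1]. We do not obtain the result from the flux alone. The constants in our proof are very large, so the theorem settles existence and does not provide a controller of practical order.

*Contributions.* The main result is Theorem 10, which gives the shape-independent controller for any known bounded reaction coefficient and any rate. It also covers Neumann and mixed actuation under a uniform cone condition. Corollary 11 gives a shape-independent margin for coefficient errors and sensor noise. For constant $\lambda$, Theorem 12 bounds the number of outputs from below and shows that the Neumann case needs some geometric restriction.

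*Organization.* Section II constructs two right inverses on the box. Section III defines the plants and the closed loop. Section IV treats the state-feedback loop in the frequency domain, and Section V turns it into output feedback. Section VI proves the lower bounds, and Section VII concludes.

## II. Right Inverses on the Target Domain

Let $n\ge2$. After rescaling space and time, the diffusion coefficient is one and

$$D=(0,1)\times Q,\qquad Q=(0,L_2)\times\dots\times(0,L_n).$$

We write $x=(x_1,x')$ and $L_1=1$. The uncontrolled walls are $\Sigma_u=\partial D\setminus(\{1\}\times Q)$. Fix a real $\lambda\in L^\infty(D)$ and $c>0$, and set

$$\mu=\lambda+c+1,\qquad \bar\mu=\max\{1,\|\mu\|_{L^\infty}\},\qquad \tau=12\bar\mu. \tag{2}$$

The Laplace variable is $s$. We put $p=s+c+1$, so that $s-\lambda=p-\mu$. The half-plane $\operatorname{Re}s\ge-c$ becomes $\mathbb H=\{\operatorname{Re}p\ge1\}$. Function spaces are complex, powers are principal, and unmarked norms are $L^2$ norms or the induced operator norms. Constants $C$ never depend on the physical domain or on $p$.

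### A. Profiles and weights

Let $e_k$, $k\ge1$, be the orthonormal sine basis of $L^2(Q)$, with $-\Delta_{x'}e_k=\nu_k^2e_k$ and $\nu_k>0$. The *profiles* $\phi_1,\phi_2,\dots$ are the functions $x_1^je_k(x')$, $j,k\ge1$, listed in any order. They vanish on $\Sigma_u$. Let $W$ be the closure of their span in $\{\phi\in L^2(D):\Delta\phi\in L^2(D)\}$, with

$$\|\phi\|_W^2=\|\phi\|^2+\|\Delta\phi\|^2.$$

If $a\in H^2(0,1)$ and $a(0)=0$, then $a(x_1)e_k(x')\in W$. Indeed, one can approximate $a''$ by polynomials and integrate twice.

Let $\psi_1,\psi_2,\dots$ be the real orthonormal Dirichlet eigenfunctions of $D$, with eigenvalues $\Lambda_1\le\Lambda_2\le\cdots$. The orthogonal projection onto the first $m$ of them is $\Pi_m$.

For a function on a subset of $D$, put $\|f\|_\rho=\|e^{-\rho x_1}f\|$. Since $0<x_1<1$, the induced operator norms satisfy

$$\|T\|_{\rho'}\le e^{|\rho-\rho'|}\|T\|_\rho. \tag{3}$$

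The weight used at frequency $p\in\mathbb H$ is

$$\sigma(p)=\operatorname{Re}\sqrt{p+\tau^2},\qquad \tau\le\sigma(p)\le\sqrt{|p|}+\tau. \tag{4}$$

### B. A right inverse with small weighted norm

On the $k$th transversal mode, $p-\Delta$ acts as $\kappa_k^2-\partial_1^2$, where $\kappa_k=\sqrt{p+\nu_k^2}$. For $\nu_k\le\tau$ we invert it with zero Cauchy data at $x_1=0$, using the kernel

$$\gamma_k(x_1,r)=-\frac{\sinh(\kappa_k(x_1-r))}{\kappa_k}\,1_{\{r<x_1\}}. \tag{5}$$

For $\nu_k>\tau$ we use Dirichlet conditions at both ends:

$$\gamma_k(x_1,r)=\frac{\sinh(\kappa_k\min\{x_1,r\})\,\sinh(\kappa_k(1-\max\{x_1,r\}))}{\kappa_k\sinh\kappa_k}. \tag{6}$$

For $f=\sum_kf_k(x_1)e_k(x')$, define

$$(G(p)f)(x)=\sum_ke_k(x')\int_0^1\gamma_k(x_1,r)f_k(r)\,dr. \tag{7}$$

The threshold between (5) and (6) does not depend on $p$. This keeps $G$ holomorphic, and it is the reason why the weight (4) moves with $p$.

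**Proposition 1 (Right inverses).** *For $p\in\mathbb H$, the operator $G(p)$ is compact on $L^2(D)$ and*

$$\|G(p)\|_{\sigma(p)}\le\frac1{4\bar\mu}. \tag{8}$$

*The operators $G(p)$ and $G_\mu(p)=G(p)(I-\mu G(p))^{-1}$ map $L^2(D)$ into $W$ and satisfy*

$$(p-\Delta)G(p)=I,\qquad(p-\mu-\Delta)G_\mu(p)=I, \tag{9}$$

$$\|G(p)\|_{L^2\to W}+\|G_\mu(p)\|_{L^2\to W}\le C|p|e^{2\sqrt{|p|}}. \tag{10}$$

*As maps into $\mathcal L(L^2(D),W)$, both are continuous on $\mathbb H$, holomorphic in its interior, and real for real $p$.*

*Proof.* Write $\sigma=\sigma(p)$ and $a_k=\operatorname{Re}\kappa_k$. The identity $2(\operatorname{Re}\sqrt z)^2=|z|+\operatorname{Re}z$ shows that $\operatorname{Re}\sqrt{p+\nu^2}$ increases with $\nu\ge0$.

If $\nu_k\le\tau$, then $a_k\le\sigma$. For $t=x_1-r>0$,

$$e^{-\sigma t}|\gamma_k(x_1,r)|\le\min\{t,|\kappa_k|^{-1}\}\,e^{-(\sigma-a_k)t}.$$

This is at most $2/\sigma$ when $|\kappa_k|\ge\sigma/2$. Otherwise it is at most $te^{-\sigma t/2}\le2/\sigma$.

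If $\nu_k>\tau$, then $a_k\ge\sigma\ge12$. Use $|\sinh z|\le e^{\operatorname{Re}z}$ in the numerator of (6) and $|\sinh\kappa_k|\ge\sinh a_k\ge e^{a_k}/3$ in the denominator. This gives

$$|\gamma_k(x_1,r)|\le3|\kappa_k|^{-1}e^{-a_k|x_1-r|}.$$

In both cases $e^{-\sigma(x_1-r)}|\gamma_k(x_1,r)|\le3/\sigma$ on the unit square. The Hilbert–Schmidt bound and Parseval's identity give $\|G\|_\sigma\le3/\tau$, which is (8). Each modal block is compact, and the high blocks have norm at most $3/\nu_k\to0$. Hence $G$ is compact.

For a finite modal sum $f$, differentiation gives $Gf\in W$ and $\Delta Gf=pGf-f$. Both facts extend to all $f\in L^2(D)$ by continuity. By (8), $\|(I-\mu G)^{-1}\|_\sigma\le4/3$, and (9) follows. Estimate (10) follows from (3), (4) and $\Delta G=pG-I$.

The finitely many blocks (5) are entire in $p$. The blocks (6) form the Dirichlet resolvent of $D$ on the remaining modes. This gives the stated regularity and reality of $G$, and then of $G_\mu$. ∎

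### C. Constant coefficients

For an eigenfunction $\psi=\sqrt2\sin(j\pi x_1)e_k(x')$, formula (7) reads

$$G(p)\psi=\sqrt2\;\frac{\sin(j\pi x_1)-1_{\{\nu_k\le\tau\}}\,j\pi\sinh(\kappa_kx_1)/\kappa_k}{p+\nu_k^2+j^2\pi^2}\;e_k(x'). \tag{11}$$

If $\lambda$ is constant, $G_\mu$ acts modewise with the same end conditions as $G$. Thus $G_\mu(p)\psi$ is (11) with $p-\mu$ in place of $p$, including in $\kappa_k$. Any resulting singularities in $\mathbb H$ are removable. In this case all the functions approximated in Section V are elementary.

## III. The Shape-Independent Framework

### A. The physical plant

**Definition 2 (Plant).** A *plant* is a pair $(\Omega,V)$ of one of two kinds:

1. $\Omega\subset D$ is a nonempty open set and $V=H_0^1(\Omega)$. We call this a *Dirichlet plant*.
2. $\Omega\subset D$ is a Lipschitz domain, $\Gamma_D\subset\partial\Omega$ is measurable, and $V=\{v\in H^1(\Omega):v|_{\Gamma_D}=0\}$. If $\Gamma_D=\emptyset$, we call this a *Neumann plant*.

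Let $-\Delta_V$ be the nonnegative self-adjoint operator of the form $\int_\Omega\nabla u\cdot\nabla\bar v$ on $V$. On its domain, $\Delta_V$ acts as the distributional Laplacian. Let $Z:L^2(\Omega)\to L^2(D)$ be extension by zero, so that $Z^*$ is restriction.

For $U\in\mathbb C^N$, put $\Phi U=\sum_{j\le N}U_j\phi_j$. The adjoint is $\Phi^*v=(\int_Dv\phi_j)_{j\le N}$. The plant with input $U$ is

$$u_t=\Delta u+\lambda u\quad\text{in }\Omega, \tag{12}$$

$$u-Z^*g\in\operatorname{dom}\Delta_V,\qquad g=\Phi U. \tag{13}$$

Condition (13) says that $u=g$ on the Dirichlet part of the boundary and $\partial_nu=\partial_ng$ on the rest. The outputs are

$$y_j(u)=\int_\Omega(\phi_j\Delta u-u\Delta\phi_j)\,dx=\int_{\partial\Omega}(\phi_j\,\partial_nu-u\,\partial_n\phi_j)\,dS,\qquad j\le N. \tag{14}$$

The first expression is the definition. It depends only on the values of $u$ near $\partial\Omega$. The second is its form on a Lipschitz domain, with the flux understood in $H^{-1/2}(\partial\Omega)$. On a Dirichlet wall contained in $\Sigma_u$, both $\phi_j$ and $u$ vanish. Such a wall needs no actuators or sensors.

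### B. Families of plants

**Assumption 3 (Uniform compactness).** The family $\mathfrak F$ of plants satisfies

$$\theta_m:=\sup_{(\Omega,V)\in\mathfrak F}\ \sup_{v\in V,\ \|v\|_{H^1}\le1}\|(I-\Pi_m)Zv\|\longrightarrow0\qquad(m\to\infty). \tag{15}$$

A domain satisfies the *cone condition with parameter* $r_0\in(0,1)$ if each $x\in\partial\Omega$ has a direction $\xi_x$ with the following property. For every $z\in\overline\Omega$ with $|z-x|<r_0$, the open cone with vertex $z$, axis $\xi_x$, and height and half-angle $r_0$ lies in $\Omega$.

**Lemma 4 (Admissible families).** *Fix $r_0\in(0,1)$. Assumption 3 holds for the family consisting of all Dirichlet plants and all plants of the second kind that satisfy the cone condition with parameter $r_0$.*

*Proof.* For a Dirichlet plant, $Zv\in H_0^1(D)$. Hence $\|(I-\Pi_m)Zv\|\le\Lambda_{m+1}^{-1/2}\|\nabla v\|$.

For the second class we use two theorems of Chenais [20]. Subdomains of $D$ with a fixed cone parameter have extension operators $H^1(\Omega)\to H^1(\mathbb R^n)$ with uniformly bounded norms. Their indicator functions form a relatively compact subset of $L^2(D)$.

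Take such domains $\Omega_l$ and functions $v_l$ with $\|v_l\|_{H^1(\Omega_l)}\le1$. Along a subsequence, the extensions $\hat v_l$ converge in $L^2(D)$ by Rellich's theorem, and $1_{\Omega_l}$ converges almost everywhere. Then $Zv_l=1_{\Omega_l}\hat v_l$ converges in $L^2(D)$. The functions $Zv$ therefore form a relatively compact set, on which $\Pi_m\to I$ uniformly. ∎

### C. The coupled system

A *controller* is a system

$$\dot\zeta=A\zeta+By,\qquad U=F\zeta, \tag{16}$$

of finite order $d$, with real constant matrices satisfying $FB=0$. The closed-loop operator on $L^2(\Omega)\times\mathbb C^d$ is

$$\mathcal A(u,\zeta)=(\Delta u+\lambda u,\ A\zeta+By(u)),$$

defined on the pairs with $u-Z^*\Phi F\zeta\in\operatorname{dom}\Delta_V$.

**Proposition 5 (Well-posedness and a stability criterion).** *For every plant and every controller, $\mathcal A$ generates an analytic semigroup. Suppose that*

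$$\|z\|\le C_0\|(s-\mathcal A)z\|\qquad\text{for all }z\in\operatorname{dom}\mathcal A,\ \operatorname{Re}s\ge-c. \tag{17}$$

*Then*

$$\|e^{t\mathcal A}\|\le Me^{-ct},\qquad t\ge0, \tag{18}$$

*where $M$ depends only on $C_0$, $D$, $\lambda$, $c$ and the controller.*

*Proof.* We lift the boundary input and treat the output in the dual way; compare [8, Sec. 3]. Put

$$J(u,\zeta)=(w,\eta)=(u-Z^*\Phi F\zeta,\ \zeta-B\Phi^*Zu).$$

Since $FB=0$, we have $F\eta=F\zeta$. The inverse is therefore $u=w+Z^*\Phi F\eta$, $\zeta=\eta+B\Phi^*Zu$. Both maps are bounded independently of the plant, and $J$ maps $\operatorname{dom}\mathcal A$ onto $\operatorname{dom}\Delta_V\times\mathbb C^d$. By (14), the two components of $J\mathcal A(u,\zeta)$ are

$$\Delta_Vw+\lambda u+Z^*(\Delta\Phi F\zeta-\Phi FA\zeta),\qquad A\zeta-B\Big(\int_\Omega u\,(\Delta+\lambda)\phi_j\Big)_{j\le N}.$$

Thus $J\mathcal AJ^{-1}=\operatorname{diag}(\Delta_V,0)+\mathcal B$, where $\|\mathcal B\|\le b$ and $b$ is independent of the plant. This is a bounded perturbation of a nonpositive self-adjoint operator. Hence $\mathcal A$ generates an analytic semigroup, with $\|e^{t\mathcal A}\|\le Ce^{bt}$ and $\|(s-\mathcal A)^{-1}\|\le C$ for $|\operatorname{Im}s|\ge b+1$.

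Assume (17). If a point of $\{\operatorname{Re}s\ge-c\}$ lies in the resolvent set, so does the open disk of radius $1/C_0$ around it. Starting from a large real point, we reach the whole half-plane, where the resolvent is then bounded by $C_0$.

Represent $e^{t\mathcal A}$ by the Dunford integral over the segment $\operatorname{Re}s=-c$, $|\operatorname{Im}s|\le b+1$, and the two rays leaving its endpoints at angles $\pm3\pi/4$. This gives $\|e^{t\mathcal A}\|\le C(C_0+1/t)e^{-ct}$. Use this bound for $t\ge1$ and the bound $Ce^{bt}$ for $t\le1$. ∎

## IV. Uniform Invertibility of the State-Feedback Loop

### A. The resolvent of the unknown domain

Write $R=R(p)=(p-\Delta_V)^{-1}$.

**Lemma 6 (Weighted resolvent bound).** *For every plant and every $p\in\mathbb H$,*

$$\|R\|\le|p|^{-1},\qquad\|R\|_{L^2\to H^1}\le1, \tag{19}$$

$$\|R\|_{\sigma(p)}\le|p|^{-1/2}\exp\big(1+\min\{\tau,\ \tau^2|p|^{-1/2}\}\big). \tag{20}$$

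*Proof.* The first bound follows from the spectral theorem. For the second, let $w=Rf$, test the equation with $w$, and take real parts.

Write $\sqrt p=a+ib$. Then $a\ge1$, and we set $\rho=a-1$. The space $V$ is invariant under multiplication by $e^{-\rho x_1}$. Put $v=e^{-\rho x_1}w$, $X=\|\nabla v\|$ and $Y=\|v\|$. Testing with $e^{-\rho x_1}v$ gives

$$X^2+(p-\rho^2)Y^2+i\beta=\int_\Omega e^{-\rho x_1}f\,\bar v,\qquad\beta=2\rho\operatorname{Im}\int_\Omega v\,\partial_1\bar v.$$

Multiply by $a-ib$ and take real parts. Since $|\beta|\le2\rho XY$ and $\operatorname{Re}((a-ib)p)=a|p|$,

$$
\begin{aligned}
|p|^{1/2}\|f\|_\rho Y&\ge aX^2-2|b|\rho XY+a(|p|-\rho^2)Y^2\\
&\ge\Big(a|p|-a\rho^2-\frac{b^2\rho^2}{a}\Big)Y^2=|p|\,\frac{a^2-\rho^2}{a}\,Y^2.
\end{aligned}
$$

Now $a^2-\rho^2=2a-1\ge a$, so $\|R\|_\rho\le|p|^{-1/2}$.

The arguments of $\sqrt{p+\tau^2}$ and $\sqrt p$ differ by less than $\pi/2$. The modulus of their sum is thus at least $\max\{\tau,|p|^{1/2}\}$, and

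$$0\le\sigma(p)-a\le\frac{\tau^2}{|\sqrt{p+\tau^2}+\sqrt p|}\le\min\{\tau,\ \tau^2|p|^{-1/2}\}.$$

Changing the weight from $\rho$ to $\sigma(p)$ by (3) proves (20). ∎

It matters that $\rho$ can be taken within a constant of $\operatorname{Re}\sqrt p$. A bound valid only up to a fixed fraction of $\operatorname{Re}\sqrt p$ would leave an exponentially growing factor in (20).

### B. The filtered feedback

For $g\in W$ and a bounded operator $K:L^2(D)\to W$, define

$$Eg=Z^*g-RZ^*(p-\Delta)g,\qquad T_K=R\mu+EKZ. \tag{21}$$

By (19), $\|E\|_{W\to L^2}\le3$.

The operator $T_K$ is the loop operator of the feedback $g=KZu$. To see this, suppose that

$$(p-\mu-\Delta)u=f,\qquad u-Z^*g\in\operatorname{dom}\Delta_V,\qquad g=KZu+g_0,$$

with $g_0\in W$. Then $u-Z^*g=R\,(\mu u+f-Z^*(p-\Delta)g)$, that is,

$$(I-T_K)u=Rf+Eg_0. \tag{22}$$

Equation (1) corresponds to $K=G\mu$. We multiply this by a scalar filter:

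$$K_\infty(p)=\chi(p)G(p)\mu,\qquad\chi(p)=e^{-\delta p^{3/4}},\qquad\delta=\tau^{-2}e^{-\tau}. \tag{23}$$

Since $\cos(3\pi/8)>1/3$, on $\mathbb H$ we have

$$|\chi(p)|\le e^{-\delta|p|^{3/4}/3},\qquad|1-\chi(p)|\le\min\{2,\ \delta|p|^{3/4}\}. \tag{24}$$

**Proposition 7 (Uniform invertibility).** *There is $M_0$, depending only on $\bar\mu$, such that $I-T_{K_\infty}$ is invertible and $\|(I-T_{K_\infty})^{-1}\|\le M_0$ for every plant and every $p\in\mathbb H$.*

*Proof.* By (9), $EG=Z^*G-RZ^*$. Therefore

$$T_{K_\infty}=\chi\,Z^*GZ\mu+(1-\chi)R\mu. \tag{25}$$

We estimate both terms in the norm $\|\cdot\|_{\sigma(p)}$. The first is at most $1/4$ by (8). For the second, use (20), (24) and $\bar\mu=\tau/12$. If $|p|\le\tau^4$, it is at most

$$\frac\tau{12}\,\delta|p|^{1/4}e^{1+\tau}\le\frac e{12}<\frac14.$$

If $|p|\ge\tau^4$, it is at most

$$\frac\tau{12}\cdot2\cdot\frac{e^2}{\tau^2}\le\frac{e^2}{72}<\frac14.$$

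Hence $\|T_{K_\infty}\|_{\sigma(p)}\le1/2$. The Neumann series and (3) give $\|(I-T_{K_\infty})^{-1}\|\le2e^{\sigma(p)}$.

For large $|p|$ we use the unweighted norm. By (3), (4), (8), (19) and (24),

$$\|T_{K_\infty}\|\le\tfrac14\exp\big(\tau+|p|^{1/2}-\delta|p|^{3/4}/3\big)+2\bar\mu/|p|.$$

This is at most $1/2$ for $|p|\ge P$, where $P$ depends only on $\bar\mu$. Take $M_0=2e^{\tau+\sqrt P}$. ∎

### C. Reduction to finite rank

Put $K_m(p)=\chi(p)G(p)\Pi_m\mu$.

**Proposition 8 (Finite rank).** *Under Assumption 3, there is $m$ such that $\|T_{K_m}-T_{K_\infty}\|\le1/(4M_0)$ for every plant in $\mathfrak F$ and every $p\in\mathbb H$.*

*Proof.* We have

$$T_{K_\infty}-T_{K_m}=\chi\,(Z^*G-RZ^*)(I-\Pi_m)\mu Z.$$

The function $\chi G$ is norm continuous on $\mathbb H$ and has compact values. By (10) and (24), it tends to zero at infinity. Its range is thus a relatively compact set of compact operators, so $\sup_{\mathbb H}\|\chi G(I-\Pi_m)\|\to0$.

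For the other term, taking adjoints and using (19) gives

$$\|R(p)Z^*(I-\Pi_m)\|=\|(I-\Pi_m)ZR(\bar p)\|\le\theta_m\to0.\qquad∎$$

This is the only step that uses Assumption 3.

## V. Output Feedback from the Zero Extension

### A. Architecture

The feedback $K_m$ uses the interior moments $\int_\Omega\mu\psi_iu$, $i\le m$. We now recover them from boundary data. For $v\in L^2(D)$ and $\phi\in W$, define the bilinear form

$$\ell_p(v,\phi)=\int_Dv\,(p-\mu-\Delta)\phi\,dx,\qquad|\ell_p(v,\phi)|\le3\bar\mu|p|\,\|v\|\,\|\phi\|_W. \tag{26}$$

If $(p-\mu-\Delta)u=f$ in $\Omega$, then (14) gives

$$y_j(u)=\ell_p(Zu,\phi_j)-\int_\Omega f\phi_j. \tag{27}$$

So the relation between the outputs and the zero extension is the same for every domain. By (9), $\ell_p(v,G_\mu(\mu\psi_i))=\int_Dv\mu\psi_i$, and therefore

$$K_m(p)v=\chi(p)\sum_{i=1}^m\ell_p\big(v,G_\mu(p)(\mu\psi_i)\big)\,G(p)\psi_i. \tag{28}$$

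It remains to approximate (28) using finitely many profiles and rational functions of $p$. This approximation takes place entirely on $D$.

**Lemma 9 (Rational approximation).** *Given $m$, there are $N\ge1$, $q\ge2$ and real $N\times N$ matrices $F_2,\dots,F_q$ such that the operator*

$$K(p)v=\Phi\sum_{l=2}^qp^{-l}F_l\,\big(\ell_p(v,\phi_j)\big)_{j\le N} \tag{29}$$

*satisfies $\|K(p)-K_m(p)\|_{L^2\to W}\le1/(12M_0)$ for all $p\in\mathbb H$.*

*Proof.* Set

$$\alpha_i(p)=p\,e^{-\delta p^{3/4}/2}G(p)\psi_i,\qquad\beta_i(p)=p\,e^{-\delta p^{3/4}/2}G_\mu(p)(\mu\psi_i).$$

Then $K_mv=p^{-2}\sum_i\ell_p(v,\beta_i)\alpha_i$. By Proposition 1 and (24), these $W$-valued functions are continuous on $\mathbb H$, holomorphic inside, and tend to zero at infinity. Let $S$ bound all their norms.

The map $z=1-2/p$ sends $\mathbb H\cup\{\infty\}$ onto the closed unit disk. By Fejér's theorem and the maximum principle, the Cesàro means of the Taylor series of $\alpha_i$ and $\beta_i$ in $z$ converge uniformly on that disk. The Taylor coefficients are real elements of $W$. Each can therefore be approximated by a real finite combination of profiles.

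Thus, for any $\epsilon\in(0,1)$, there are $N$ and polynomials $\mathbf a_i,\mathbf b_i$ in $1/p$, with coefficients in $\mathbb R^N$, such that

$$\|\alpha_i-\Phi\mathbf a_i\|_W\le\epsilon,\qquad\|\beta_i-\Phi\mathbf b_i\|_W\le\epsilon\qquad\text{on }\mathbb H.$$

Define the matrices by $\sum_{l=2}^qp^{-l}F_l=p^{-2}\sum_i\mathbf a_i\mathbf b_i^\top$. Then $Kv=p^{-2}\sum_i\ell_p(v,\Phi\mathbf b_i)\Phi\mathbf a_i$, and (26) gives

$$\|K-K_m\|_{L^2\to W}\le3\bar\mu\,m\,(2S+1)\,\epsilon.$$

Choose $\epsilon$ small enough. ∎

With these matrices, the controller has state $\zeta=(\zeta_1,\dots,\zeta_q)$, $\zeta_l\in\mathbb R^N$, and equations

$$
\begin{aligned}
\dot\zeta_1&=-(c+1)\zeta_1+y,\\
\dot\zeta_l&=-(c+1)\zeta_l+\zeta_{l-1},\qquad2\le l\le q,\\
U&=F_2\zeta_2+\dots+F_q\zeta_q.
\end{aligned}\tag{30}
$$

It is stable by itself. It has the form (16) with $FB=0$, since $U$ does not involve $\zeta_1$.

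### B. Shape-independent stabilization

**Theorem 10 (One controller for all shapes).** *Let $D$ be the box of Section II, let $\lambda\in L^\infty(D)$ be real, and let $c>0$. Let $\mathfrak F$ satisfy Assumption 3. There are a controller (30) and a constant $M$ such that, for every plant in $\mathfrak F$, the closed loop (12)–(14), (30) generates an analytic semigroup, and*

$$\big(\|u(t)\|_{L^2(\Omega)}^2+|\zeta(t)|^2\big)^{1/2}\le Me^{-ct}\big(\|u(0)\|_{L^2(\Omega)}^2+|\zeta(0)|^2\big)^{1/2} \tag{31}$$

*for all initial states and all $t\ge0$.*

*In particular, one controller and one $M$ serve the Dirichlet plants on all open subsets of $D$. Given $r_0$, they can be chosen to serve also every Neumann or mixed plant satisfying the cone condition with parameter $r_0$.*

*Proof.* Take $m$ from Proposition 8, and take $K$ and the matrices from Lemma 9. Since $\|E\|_{W\to L^2}\le3$,

$$\|T_K-T_{K_\infty}\|\le\frac3{12M_0}+\frac1{4M_0}=\frac1{2M_0}.$$

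By Proposition 7, $\|(I-T_K)^{-1}\|\le2M_0$ for every plant in $\mathfrak F$ and every $p\in\mathbb H$.

We verify (17). Let $\operatorname{Re}s\ge-c$ and $(s-\mathcal A)(u,\zeta)=(f,h)$. This means

$$(p-\mu-\Delta)u=f,\qquad p\zeta_1=y(u)+h_1,\qquad p\zeta_l=\zeta_{l-1}+h_l\quad(2\le l\le q).$$

By (27) and $|p|\ge1$,

$$\zeta_l=p^{-l}\big(\ell_p(Zu,\phi_j)\big)_{j\le N}+r_l,\qquad|r_l|\le C(\|f\|+|h|). \tag{32}$$

The field in (13) is therefore $g=KZu+g_0$, where $g_0=\Phi\sum_{l\ge2}F_lr_l$. Identity (22) now gives

$$\|u\|\le2M_0\big(\|f\|+3\|g_0\|_W\big)\le C(\|f\|+|h|).$$

By (26) and (32), also $|\zeta|\le C(\|u\|+\|f\|+|h|)$. So (17) holds with a constant independent of the plant, and Proposition 5 gives (31). The last two assertions follow from Lemma 4. ∎

*Initialization and boundary type.* No compatibility is required between $u(0)$ and $\zeta(0)$. The applied field $g(t)$ is smooth on $\overline D$, and each of its spatial derivatives is bounded by a multiple of the right side of (31). Within the cone class, the controller does not need to know which boundary portions are of Dirichlet type and which are of Neumann type.

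**Corollary 11 (Uniform robustness).** *In Theorem 10, replace (12) by $u_t=\Delta u+(\lambda+\tilde\lambda)u+f$, where $\tilde\lambda(t,x)$ is measurable and $|\tilde\lambda|\le k<c/M$. Feed the controller with $y+\xi$. Let $f$ and $\xi$ be measurable and bounded in time, with values in $L^2(\Omega)$ and $\mathbb R^N$. With $c'=c-Mk$, the mild solution $z=(u,\zeta)$ satisfies, for every plant in $\mathfrak F$,*

$$\|z(t)\|\le Me^{-c't}\|z(0)\|+\frac M{c'}\sup_{r\le t}\big(\|f(r)\|+|\xi(r)|\big).$$

*Proof.* The perturbation is bounded, so there is a unique solution of

$$z(t)=e^{t\mathcal A}z(0)+\int_0^te^{(t-r)\mathcal A}\big(\tilde\lambda u+f,\ B\xi\big)(r)\,dr.$$

Here $\|B\|=1$. Apply (31), and then Gronwall's inequality to $e^{ct}\|z(t)\|$. ∎

## VI. Limits of Shape Independence

The next result adapts the classical multiplicity obstruction to detectability. A uniform prefactor turns a cluster of nearly equal eigenvalues into the same kind of obstruction, so connected domains suffice.

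**Theorem 12 (Necessary conditions).** *Let $\lambda>-c$ be constant, and consider any controller (16) with $N$ outputs (14).*

*(i) If (18) holds with one $M$ for all Dirichlet plants on connected Lipschitz subdomains of $D$, then*

$$N\ge\prod_{i=1}^n\left(\left\lceil\frac{L_i}\pi\sqrt{\frac{\lambda+c}n}\,\right\rceil-1\right). \tag{33}$$

*(ii) Estimate (18) cannot hold with one $M$ for all Neumann plants on connected Lipschitz subdomains of $D$.*

*Proof.* Suppose that (18) holds for a plant, and that $-\Delta_V$ has $N+1$ eigenvalues, counted with multiplicity, within distance $\epsilon$ of some $\omega<\lambda+c$. The span of the corresponding eigenfunctions contains a unit vector $v$ with $y(v)=0$. Then $(v,0)\in\operatorname{dom}\mathcal A$, and $\|(s-\mathcal A)(v,0)\|\le\epsilon$ for $s=\lambda-\omega>-c$. The Laplace transform of (18) gives $\|(s-\mathcal A)^{-1}\|\le M/(s+c)$. Hence

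$$\epsilon\ge(\lambda+c-\omega)/M. \tag{34}$$

(i) Let $J_i$ be the factors in (33), and suppose that their product $J$ exceeds $N$. Choose $h>\pi\sqrt{n/(\lambda+c)}$ with $J_ih<L_i$ for every $i$. Then $D$ contains a grid of $J$ disjoint closed cubes of side $h$. Join neighboring cubes by straight channels of width $r$, centered on their faces. This gives connected Lipschitz domains $\Omega_r$, which decrease as $r\downarrow0$.

Put $\omega=n\pi^2/h^2<\lambda+c$. By domain monotonicity, the $J$th Dirichlet eigenvalue of $\Omega_r$ is at most $\omega$. Take any sequence $r\to0$. Along a subsequence, the zero extensions of the normalized first eigenfunctions converge weakly in $H_0^1(D)$ and strongly in $L^2(D)$. The limit has norm one and vanishes outside the cubes, so its Dirichlet integral is at least $\omega$. By lower semicontinuity, the first eigenvalue tends to $\omega$. Hence so do the first $N+1$, which contradicts (34).

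(ii) Join $N+1$ small cubes in the same way. Fix smooth functions $\eta_0,\dots,\eta_N$, each equal to one on its own cube and zero on the others. On their span, the Rayleigh quotient over $\Omega_r$ is at most a constant times the volume of the channels. By the min–max principle, the first $N+1$ Neumann eigenvalues tend to zero. This contradicts (34) with $\omega=0$. ∎

*The cost of not knowing the shape.* The proof does not depend on the choice of profiles. The right side of (33) is asymptotic to $|D|\,((\lambda+c)/(n\pi^2))^{n/2}$ as $\lambda+c\to\infty$. For the single plant $\Omega=D$, the modewise design recalled in [1] involves only the modes with $\nu_k^2<\lambda+c$. Their number is of order $(\lambda+c)^{(n-1)/2}$. Thus a uniform estimate over all shapes needs a number of channels that scales at least with the volume of the box rather than its cross-section.

## VII. Conclusions

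For a known reaction coefficient and a prescribed rate, a containing box is the only global geometric information needed to design a stabilizing Dirichlet boundary controller. With actuation and sensing as in (13) and (14), one stable, finite-dimensional, time-invariant system serves every open subset of the box, with a common prefactor and robustness margin. Neumann and mixed conditions can be included under a uniform cone condition. The uniform estimate fails for the class of all Neumann-actuated Lipschitz domains.

Two questions remain open. The first is the least number of channels. Our approximation tolerances are of order $1/M_0$, and we have no upper bound near (33). The second is whether the trace term can be removed from (14). For Dirichlet plants that term is a linear function of $U$, but its matrix depends on $\Omega$. Computing it inside the controller would therefore restore the dependence on the shape.
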